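\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FT}{F_{\rm TKFAC}}
\newcommand{\FK}{F_{\rm KFAC}}

\begin{document}
\title{Sharp Error Bounds for the Trace-restricted Kronecker-Factored Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Natural gradient methods become practical when each block $F$ of the Fisher information matrix is replaced by a Kronecker product. Trace-restricted Kronecker-factored Approximate Curvature (TKFAC) chooses the product that preserves the partial traces of $F$. Its known error bound, for a fully-connected layer and a batch of size $N$, has the constant $2(N-1)/N$. We determine the best constant for every $N$: it is $1/2$ for even $N$, $\sqrt2/3$ for $N=3$, and $(1-N^{-2})/2$ for odd $N\ge5$. We then treat convolutional layers with arbitrary correlations between spatial locations. If the gradients have effective rank at most $r$, where $r\ge2$, the error is at most $\sqrt{1-r^{-2}}\,\tr(F)$ in the Frobenius norm and $(1-r^{-2})\tr(F)$ in the spectral norm. Both bounds are attained for every integer $r\ge2$. For every gradient rank, no Kronecker approximation has a smaller worst-case Frobenius error than TKFAC, relative to the trace. Finally, TKFAC is always at least as accurate as KFAC when $N=2$, but not when $N\ge3$, and the worst ratio of the two errors has order $N$.
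\end{abstract}

\section{Introduction}

Deep neural networks are expensive to train, and curvature information can reduce the number of iterations they need. Natural gradient descent \citep{amari} takes this information from the Fisher information matrix (FIM). The FIM is too large to invert, so practical methods keep one diagonal block $F$ per layer and replace it by a Kronecker product. The standard example is Kronecker-factored Approximate Curvature (KFAC) \citep{kfac,kfc}.

\citet{tkfac} introduced a trace-restricted variant, TKFAC. Their error theorem (Section 4.3 of the arXiv version) concerns a fully-connected layer with activations $a^{(i)}$ and pre-activation derivatives $g^{(i)}$, $i=1,\dots,N$. With $\Lambda^{(i)}=a^{(i)}a^{(i)\top}$ and $\Gamma^{(i)}=g^{(i)}g^{(i)\top}$, it states that
\begin{equation}\label{old}
\|F-\FT\|_F\le\frac{2(N-1)}{N}\max_{i<j}\sqrt{w_iw_j},\qquad w_i=\tr(\Lambda^{(i)})\tr(\Gamma^{(i)}).
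\end{equation}
This result leaves three questions. The first is the true size of the worst error. The second concerns convolutional layers, which have the form required by (\ref{old}) only under a decorrelation assumption on the spatial locations. The third was raised by \citet{tkfac}: their bound for TKFAC is below their bound for KFAC, but they compared the errors themselves only by experiment.

This paper answers these questions. Its contributions are the following.
\begin{enumerate}
\item We find the optimal constant in (\ref{old}) for each $N$ (Theorem \ref{thm1}). We also give a bound computed from the two TKFAC factors, which can be smaller than (\ref{old}) by an unbounded ratio, and the optimal spectral norm bound in terms of the trace (Theorem \ref{thm2}).
\item We prove sharp Frobenius and spectral bounds for convolutional layers with no decorrelation assumption, and we identify all cases of equality in the Frobenius bound (Theorem \ref{thm3}). The result applies to every positive semidefinite block.
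\item We show that TKFAC is exactly minimax optimal among all approximations by one Kronecker product, for every gradient rank (Theorem \ref{thm4}).
\item We show that the error of TKFAC can exceed that of KFAC precisely when $N\ge3$, and that the worst ratio lies between $\lfloor N/2\rfloor$ and $N$ (Theorem \ref{thm5}).
\end{enumerate}

Section \ref{sec2} reviews earlier work, and Section \ref{sec3} fixes the notation. Section \ref{sec4} proves the error bounds and their optimality. Section \ref{sec5} compares TKFAC with KFAC, and Section \ref{sec6} lists what remains open.

\section{Related work}\label{sec2}

TKFAC is based on the quadratic form estimator of \citet{linton}, which \citet{mccormack} study under the name partial trace estimator. Up to normalization, it is also the square of the matrix approximation used by Shampoo \citep{shampoo}. \citet{morwani} identified this square with one step of power iteration for the nearest Kronecker product \citep{vanloan}, and found it empirically close to that optimum. Theorem \ref{thm4} shows that the two have the same worst-case error. Related analyses treat dynamical updates of the factors \citep{dykaf} and fitting by Bregman divergences \citep{bregman}. Correcting the eigenvalues in the Kronecker eigenbasis \citep{ekfac,tekfac} cannot increase the Frobenius error, so our Frobenius upper bounds also hold for the corrected version of TKFAC.

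For layers with shared weights, \citet{lugherini} split the block exactly into same-location and cross-location terms. In the vision networks they measured, the cross-location terms have median signed Frobenius shares of 62\%--94\%. This makes bounds without a decorrelation assumption relevant in practice.

The closest inequalities come from other fields. The separability criterion of \citet{zhang} in quantum information implies, for a fully-connected layer with unit-trace TKFAC factors $\Phi$ and $\Psi$, that
\begin{equation}\label{zhang}
\|F-\FT\|_F\le\tr(F)\sqrt{(1-\|\Phi\|_F^2)(1-\|\Psi\|_F^2)} .
\end{equation}
For equal weights $w_i$, this already lowers the constant in (\ref{old}) to $(N-1)/N$, which is optimal only for $N=2$. In statistics, the normalized squared error of a fully-connected layer is a Hilbert--Schmidt independence criterion \citep{hsic}. The centering and Cauchy--Schwarz steps in Lemma \ref{lem1} are standard for such quantities. The resulting bound $\tr(F)/2$ is the analogue of the sharp bound on distance covariance of \citet{camkiran}. These arguments do not by themselves give the constants of Theorem \ref{thm1}, and they require rank-one gradients. For higher rank we adapt the matrix inequality behind Shampoo to effective rank (Lemma \ref{lem3}) and combine it with a covariance estimate for the two factors (Lemma \ref{lem4}).

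\section{Background and Notation}\label{sec3}

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The standard basis vectors are $e_k$, and $E_{kl}=e_ke_l^\top$.

\subsection{Fisher blocks}

Fix a layer with an $n\times m$ weight matrix. Let $G^{(1)},\dots,G^{(N)}\in\R^{n\times m}$ be the gradients of the individual samples, not all zero, and let $\E$ denote the batch average. The block of the FIM is
\[
F=\E[\vc(G)\vc(G)^\top].
\]
Every nonzero positive semidefinite $mn\times mn$ matrix has this form for some batch. The bounds of Theorems \ref{thm2} and \ref{thm3} do not involve $N$, so they extend to square-integrable population distributions by the law of large numbers.

In a fully-connected layer $G=ga^\top$. Then $F=\E[\Lambda\otimes\Gamma]$, and KFAC uses $\FK=\E[\Lambda]\otimes\E[\Gamma]$. In a convolutional layer with $o$ spatial locations, $G=\sum_{t=1}^o g_ta_t^\top$ has rank at most $\min\{o,m,n\}$.

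\subsection{The trace-restricted approximation}

Define
\begin{equation}\label{def}
\delta=\tr(F),\quad \Phi=\frac{\E[G^\top G]}{\delta},\quad \Psi=\frac{\E[GG^\top]}{\delta},\quad \FT=\delta\,\Phi\otimes\Psi .
\end{equation}
We use the normalized quantities
\[
\rho=F/\delta,\quad S=\Phi\otimes\Psi,\quad D=\rho-S,\quad \phi=\|\Phi\|_F^2,\quad \psi=\|\Psi\|_F^2 .
\]
The factors have unit trace and depend only on $F$, since they are the partial traces of $\rho$:
\[
\tr(\rho(X\otimes I))=\tr(\Phi X),\qquad \tr(\rho(I\otimes Y))=\tr(\Psi Y).
\]

For a fully-connected layer, (\ref{def}) is the definition of \citet{tkfac}. For a convolutional layer, they assume that the cross-location terms vanish and then take the partial traces. Under that assumption, $F$ has the form of a fully-connected block with $No$ samples, and Section \ref{sec41} applies to it. Without the assumption, TKFAC means (\ref{def}) in this paper, that is, the factors are those of the exact block.

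\subsection{Kronecker product}

We use $\vc(ga^\top)=a\otimes g$ and $(X\otimes Y)\vc(V)=\vc(YVX^\top)$, together with two classical results.
\begin{itemize}
\item The map $(A,B)\mapsto A^{1/2}\otimes B^{1/2}$ is jointly concave on positive semidefinite matrices \citep{lieb,ando}. Hence
\begin{equation}\label{lieb}
\E[A^{1/2}\otimes B^{1/2}]\preceq\E[A]^{1/2}\otimes\E[B]^{1/2}.
\end{equation}
\item Suppose $M=\sum_k\sigma_kX_k\otimes Y_k$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$, where the families $\{X_k\}$ and $\{Y_k\}$ are orthonormal in the Frobenius inner product. Then \citep{vanloan}
\begin{equation}\label{vlp}
\min_{X,Y}\|M-X\otimes Y\|_F^2=\sum_{k\ge2}\sigma_k^2 .
\end{equation}
\end{itemize}

\section{Our Results}\label{sec4}

\subsection{Sharp bounds for fully-connected layers}\label{sec41}

\begin{theorem}\label{thm1}
For a fully-connected layer and a batch of size $N\ge2$,
\[
\|F-\FT\|_F\le c_N\max_{i<j}\sqrt{w_iw_j},\qquad
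c_N=\begin{cases}
1/2,& N\text{ even},\\
\sqrt2/3,& N=3,\\
(1-N^{-2})/2,& N\ge5\text{ odd}.
\end{cases}
\]
For each $N$ and all $m,n\ge2$, some batch with nonzero error attains equality.
\end{theorem}

The proof rests on two lemmas about scatter matrices. Given unit vectors $u_1,\dots,u_N$, put $p_i=\vc(u_iu_i^\top)$ and
\[
K_{ij}=p_i^\top p_j=(u_i^\top u_j)^2\in[0,1].
\]
For weights $w_i\ge0$ with sum $W>0$, let
\[
\bar p=\frac1W\sum_iw_ip_i,\qquad C(w)=\sum_iw_i(p_i-\bar p)(p_i-\bar p)^\top .
\]
We write $C^a(w)$ and $C^g(w)$ when the $u_i$ are the directions of the $a^{(i)}$ and of the $g^{(i)}$, respectively. A zero vector is given an arbitrary direction.

\begin{lemma}\label{lem1}
The following statements hold.
\begin{enumerate}
\item[(i)] $\|C(w)\|_F\le W\sqrt{\kappa(1-\kappa)}\le W/2$, where $\kappa=\|\bar p\|^2$.
\item[(ii)] If $w_i\le w_i'$ for all $i$, then $\|C(w)\|_F\le\|C(w')\|_F$.
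\item[(iii)] For the weights in (\ref{old}), $N^2\|F-\FT\|_F^2\le\|C^a(w)\|_F\|C^g(w)\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde K_{ij}=(p_i-\bar p)^\top(p_j-\bar p)$, so that $\|C(w)\|_F^2=\sum_{i,j}w_iw_j\tilde K_{ij}^2$. Let $\E_w$ denote expectation over independent indices drawn with probabilities $w_i/W$. Then $\E_wK_{ij}=\kappa$, and expanding the square gives
\[
\E_w\tilde K_{ij}^2=\E_wK_{ij}^2-\kappa^2-2\Var_w(p_i^\top\bar p)\le\kappa-\kappa^2,
\]
because $K_{ij}^2\le K_{ij}$. This proves (i).

If $\bar p'$ is the mean for the weights $w'$, then
\[
0\preceq C(w)\preceq\sum_iw_i(p_i-\bar p')(p_i-\bar p')^\top\preceq C(w'),
\]
which proves (ii).

Let $P_i$ and $Q_i$ be the projections onto the directions of $a^{(i)}$ and $g^{(i)}$. Then $NF=\sum_iw_iP_i\otimes Q_i$, $W=N\delta$, $\Phi=\E_wP_i$ and $\Psi=\E_wQ_i$. Therefore
\begin{equation}\label{center}
N(F-\FT)=\sum_iw_i(P_i-\Phi)\otimes(Q_i-\Psi).
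\end{equation}
The squared norm of this matrix is $\sum_{i,j}w_iw_j\tilde K^a_{ij}\tilde K^g_{ij}$, and (iii) follows from the Cauchy--Schwarz inequality.
\end{proof}

An odd number of samples cannot be split into two equal groups. The next lemma measures the resulting loss exactly.

\begin{lemma}\label{lem2}
If $N\ge5$ is odd and all weights equal one, then $\|C(\one)\|_F\le(N^2-1)/(2N)$.
\end{lemma}

\begin{proof}
Let $\theta_{ij}\in[0,\pi/2]$ be the angle between the lines spanned by $u_i$ and $u_j$. Set $Z_{ij}=2K_{ij}-1=\cos2\theta_{ij}$, $z=Z\one$ and $H=I-\one\one^\top/N$. For $y\in\R^N$, let $\bar y$ be the mean of its entries, and define
\[
q(y)=\frac2N\|y\|^2-\bar y^2,\qquad \Delta=\sum_{i,j}(1-Z_{ij}^2)=\sum_{i,j}\sin^22\theta_{ij}.
\]
The quadratic form $q$ satisfies $q(y)\ge\|y\|^2/N\ge\bar y^2$, so it is convex. We have
\[
4\|C(\one)\|_F^2=4\|HKH\|_F^2=\|HZH\|_F^2=N^2-\Delta-q(z).
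\]
It is therefore enough to show that
\begin{equation}\label{goal}
\Delta+q(z)\ge2-N^{-2},
\end{equation}
and we may assume that $\Delta<2$.

Write $i\sim j$ if $\theta_{ij}<\pi/4$. This is an equivalence relation. Indeed, suppose that $i\sim j\sim l$ but $i\not\sim l$. The angles $2\theta_{ij}$ and $2\theta_{jl}$ lie in $[0,\pi/2)$, and their sum is at least $\pi/2$ by the triangle inequality. Hence $\sin^22\theta_{ij}+\sin^22\theta_{jl}\ge1$. Both terms occur twice in $\Delta$, which contradicts $\Delta<2$.

Let $Z^0_{ij}=1$ if $i\sim j$ and $Z^0_{ij}=-1$ otherwise, and put $z^0=Z^0\one$. Then $z_i^0=2\ell_i-N$, where $\ell_i$ is the size of the class of $i$. Since $|Z_{ij}-Z^0_{ij}|=1-|Z_{ij}|\le1-Z_{ij}^2$, we have
\[
\sum_i|z_i-z_i^0|\le\Delta .
\]
Write $N=2k+1$, and let $M$ be a largest class. There are three cases.

First, suppose $|M|\ge k+2$. Then $z_i^0\ge3$ on $M$. From $z_i^2\ge4z_i-4$ we obtain
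\[
q(z)\ge\frac1N\sum_{i\in M}(4z_i-4)\ge\frac{8|M|-4\Delta}{N}\ge4-\Delta .
\]

Second, suppose $|M|=k+1$. Let $y_i=1$ on $M$ and $y_i=-1$ elsewhere, so that $q(y)=2-N^{-2}$. The gradient $h=\nabla q(y)$ has entries $h_i=(4y_i-2/N)/N$. Each has the sign of $y_i$ and satisfies $|h_i|\le22/25$. Also $z_i^0=y_i$ on $M$ and $z_i^0\le y_i$ elsewhere, so $h^\top(z^0-y)\ge0$. By convexity,
\[
q(z)\ge q(y)+h^\top(z^0-y)+h^\top(z-z^0)\ge2-N^{-2}-\Delta .
\]

Third, suppose $|M|\le k$. The class sizes are majorized by $(k,k,1)$, so the sum of their squares, which equals $\sum_i\ell_i$, is at most $2k^2+1$. The mean of $z^0$ is then at most $-\mu$, where $\mu=2-3/N$. Thus $\bar z\le-\mu+\Delta/N$ and
\[
q(z)\ge\bar z^2\ge-2\mu\bar z-\mu^2\ge\mu^2-\frac{2\mu\Delta}{N}\ge\mu^2-\Delta .
\]
Here $\mu^2-(2-N^{-2})=2(N-1)(N-5)/N^2\ge0$. So (\ref{goal}) holds in all three cases.
\end{proof}

It remains to pass from equal weights to arbitrary ones.

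\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\gamma=Nc_N$. By Lemma \ref{lem1}(iii), the upper bound follows if $\|C(w)\|_F\le\gamma\max_{i<j}\sqrt{w_iw_j}$ for all unit vectors and all weights. If only one weight is nonzero, then $C(w)=0$. Otherwise, order the weights decreasingly and scale them so that $w_2=1$ and $w_1=s=t^2$, with $t\ge1$. By Lemma \ref{lem1}(ii), it suffices to prove that
\begin{equation}\label{target}
\|C_s\|_F\le\gamma t,\qquad\text{where } C_s=C(s,1,\dots,1).
\end{equation}
Let $\nu=N-1$, let $\hat p$ be the mean of $p_2,\dots,p_N$, and put $v=p_1-\hat p$ and $d=\|v\|^2$. Since $K_{ij}\ge0$, we have $d\le2$. Separating the first sample from the others gives
\begin{equation}\label{split}
C_s=C_0+\tau_svv^\top,\qquad \tau_s=\frac{s\nu}{s+\nu},\qquad \tau_s-\tau_1=\frac{\nu^2(s-1)}{N(s+\nu)} .
\end{equation}

\emph{The case $N=2$.} Here $C_0=0$, so $\|C_s\|_F\le2s/(s+1)\le t$.

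\emph{The case $N=3$.} Put $x=1-K_{23}$, $y=|K_{12}-K_{13}|$ and $\tau=\tau_s$. Since $C_0=\frac12(p_2-p_3)(p_2-p_3)^\top$, we have $\|C_0\|_F=x$ and $v^\top C_0v=y^2/2$. Moreover, $d=2-x/2-K_{12}-K_{13}\le2-x/2-y$. Therefore
\[
\|C_s\|_F^2\le x^2+\tau y^2+\tau^2(2-x/2-y)^2 .
\]
The right side is convex in $(x,y)\in[0,1]^2$. Its values at the corners are
\[
4\tau^2,\qquad \tau+\tau^2,\qquad 1+\tfrac94\tau^2,\qquad 1+\tau+\tfrac14\tau^2 .
\]
As $\tau\ge2/3$, the second is at most the first and the fourth is at most the third. Finally,
\[
4\tau^2=\frac{16s^2}{(s+2)^2}\le2s,\qquad
2s-1-\tfrac94\tau^2=\frac{2(s-1)(s^2+2)}{(s+2)^2}\ge0 .
\]
Thus $\|C_s\|_F^2\le2s=\gamma^2t^2$.

\emph{The case $N\ge4$.} We have $\|C_1\|_F\le\gamma$, by Lemma \ref{lem1}(i) for even $N$ and by Lemma \ref{lem2} for odd $N$. By (\ref{split}),
\[
\|C_s\|_F\le\gamma+(t-1)\frac{2\nu^2(t+1)}{N(t^2+\nu)} .
\]
Since $N\gamma\ge\nu(N+1)/2$, this proves (\ref{target}) whenever
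\[
(N+1)t^2-4\nu t+\nu(N-3)\ge0 .
\]
The discriminant of this quadratic is $-4\nu(N^2-6N+1)$, so the condition holds for all $t$ when $N\ge6$. For $N=4,5$ it holds when $t\ge3$. Lemma \ref{lem1}(i) also gives $\|C_s\|_F\le(t^2+\nu)/2$. This proves (\ref{target}) for $N=4$ and $1\le t\le3$, and for $N=5$ and $1.1\le t\le3$.

Only $N=5$ with $1\le t\le1.1$ is left. For $j=2,\dots,5$, the numbers
\[
\xi_j=1+v^\top p_j=1+K_{1j}-\frac14\sum_{l=2}^5K_{lj}
\]
lie in $[0,7/4]$. Let $\eta=1+v^\top\hat p$ be their mean. Using $\xi_j^2\le\frac74\xi_j$ and $v^\top p_1\le1$, we get
\[
v^\top C_0v=\sum_{j=2}^5\xi_j^2-4\eta^2\le7\eta-4\eta^2,\qquad d=v^\top p_1-v^\top\hat p\le2-\eta .
\]
Also $\tau_1=4/5$ and $\tau_s-\tau_1\le\frac{16}{25}(s-1)<0.15$, so $\tau_s+\tau_1\le7/4$. Consequently,
\[
2v^\top C_0v+(\tau_s+\tau_1)d^2\le7+7\eta-\tfrac{25}4\eta^2\le7+\tfrac{49}{25}<9 .
\]
With $\gamma=12/5$, it follows that
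\begin{align*}
\|C_s\|_F^2&=\|C_1\|_F^2+(\tau_s-\tau_1)\bigl(2v^\top C_0v+(\tau_s+\tau_1)d^2\bigr)\\
&\le\gamma^2+\tfrac{144}{25}(s-1)=\gamma^2s .
\end{align*}
This establishes (\ref{target}) for every $N$.

\emph{Equality.} Split the batch into two groups. Let both $a^{(i)}$ and $g^{(i)}$ be parallel to $e_1$ in the first group and to $e_2$ in the second. If the groups have total weights $W_1$ and $W_2$, then (\ref{center}) gives
\begin{equation}\label{two}
F-\FT=\frac{W_1W_2}{N(W_1+W_2)}(E_{11}-E_{22})\otimes(E_{11}-E_{22}).
\end{equation}
For $N\ne3$, take unit weights and groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The error is then $c_N$. For $N=3$, take $w=(2,1,1)$ with the first sample alone in its group. The error is then $2/3=c_3\sqrt2$.
\end{proof}

No bound that depends only on the weights can reflect how the sample directions are spread. The next bound does so through $\phi$ and $\psi$, which cost $O(m^2+n^2)$ operations once the factors are known.

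\begin{theorem}\label{thm2}
For a fully-connected layer,
\[
\|F-\FT\|_F\le\delta\,[\phi(1-\phi)\psi(1-\psi)]^{1/4}\le\frac\delta2,\qquad \|F-\FT\|_2\le\frac\delta4 .
\]
The constants $1/2$ and $1/4$ are attained.
\end{theorem}

\begin{proof}
The Frobenius bound follows from parts (i) and (iii) of Lemma \ref{lem1}, since $W=N\delta$, and $\kappa$ equals $\phi$ for $C^a$ and $\psi$ for $C^g$.

For the spectral bound, use the singular value decomposition to write a unit vector as $v=\sum_k\sigma_kx_k\otimes y_k$. Here $\{x_k\}$ and $\{y_k\}$ are orthonormal, $\sigma_k\ge0$ and $\sum_k\sigma_k^2=1$. Draw a sample with probabilities $w_i/W$, and set $\alpha_k=x_k^\top a/\|a\|$ and $\beta_k=y_k^\top g/\|g\|$. Then
\[
v^\top Dv=\sum_{k,l}\sigma_k\sigma_l\Cov_w(\alpha_k\alpha_l,\beta_k\beta_l).
\]
Put $\mu_k=\E_w\alpha_k^2$. Since $\sum_k\alpha_k^2\le1$, we have $(\sum_k\sigma_k\alpha_k^2)^2\le\sum_k\sigma_k^2\alpha_k^2$. Hence
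\begin{align*}
\sum_{k,l}\sigma_k\sigma_l\Var_w(\alpha_k\alpha_l)
&\le\E_w\Bigl(\sum_k\sigma_k\alpha_k^2\Bigr)^2-\sum_k\sigma_k^2\mu_k^2\\
&\le\sum_k\sigma_k^2(\mu_k-\mu_k^2)\le\frac14 .
\end{align*}
The same estimate holds for $\beta$, so $|v^\top Dv|\le1/4$ by the Cauchy--Schwarz inequality. Both constants are attained by (\ref{two}) with $W_1=W_2$.
\end{proof}

The first bound of Theorem \ref{thm2} is strictly better than (\ref{zhang}) whenever $\phi+\psi<1$. For example, if $a^{(i)}=g^{(i)}=e_i$ for all $i$, it gives the exact error $\sqrt{N-1}/N$, which tends to zero. On the same batch, (\ref{zhang}) gives $(N-1)/N$ and (\ref{old}) gives $2(N-1)/N$.

\subsection{Sharp bounds for convolutional layers}

We now allow arbitrary gradient matrices, so (\ref{center}) is no longer available. Define the effective rank of the batch by
\[
\bar r=\frac{\E\|G\|_*^2}{\E\|G\|_F^2}.
\]
It satisfies $1\le\bar r\le\max_i\operatorname{rank}(G^{(i)})$, and it can be small even when every gradient has full rank. For a convolutional layer, $\bar r\le\min\{o,m,n\}$.

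\begin{theorem}\label{thm3}
For any layer and any real number $r\ge\max\{2,\bar r\}$,
\[
\|F-\FT\|_F\le\sqrt{1-\frac1{r^2}}\;\tr(F),\qquad \|F-\FT\|_2\le\Bigl(1-\frac1{r^2}\Bigr)\tr(F).
\]
Equality holds in the first bound if and only if $r$ is an integer and all $G^{(i)}$ are multiples of one matrix that has exactly $r$ nonzero singular values, all equal. Such a batch also attains the second bound.
\end{theorem}

We will start from the expansion
\begin{equation}\label{expand}
\|D\|_F^2=\|\rho\|_F^2-\tr(\rho S)+\bigl(\phi\psi-\tr(\rho S)\bigr).
\end{equation}
Two lemmas control its second and third terms. The first is a version, for effective rank, of the inequality $\rho\preceq rS^{1/2}$ that \citet{shampoo} proved for gradients of rank at most $r$.

\begin{lemma}\label{lem3}
Every unit vector $v\in\R^{mn}$ satisfies $(v^\top\rho v)^4\le\bar r^2\,v^\top Sv$.
\end{lemma}

\begin{proof}
Scale the gradients so that $\delta=1$. For one sample, take a singular value decomposition $G=\sum_k\sigma_ky_kx_k^\top$ and put $t_{kl}=v^\top(x_k\otimes y_l)$, so that $\sum_{k,l}t_{kl}^2\le1$. Applying the Cauchy--Schwarz inequality twice gives
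\[
(v^\top\vc G)^2=\Bigl(\sum_k\sigma_kt_{kk}\Bigr)^2\le\|G\|_*\sum_k\sigma_kt_{kk}^2\le\|G\|_*\Bigl(\sum_k\sigma_k^2t_{kk}^2\Bigr)^{1/2}.
\]
The last sum is at most
\[
\sum_{k,l}\sigma_k\sigma_lt_{kl}^2=v^\top M_Gv,\qquad\text{where } M_G=(G^\top G)^{1/2}\otimes(GG^\top)^{1/2}.
\]
By (\ref{lieb}), $\E[M_G]\preceq S^{1/2}$. Averaging over the batch and using Cauchy--Schwarz again, we obtain
\[
(v^\top\rho v)^2\le\E\|G\|_*^2\cdot\E[v^\top M_Gv]\le\bar r\,v^\top S^{1/2}v\le\bar r\,(v^\top Sv)^{1/2}. \qedhere
\]
\end{proof}

The second lemma says that the two factors cannot be strongly anticorrelated when $\rho$ is close to rank one.

\begin{lemma}\label{lem4}
If $\lambda_1,\lambda_2,\dots$ are the eigenvalues of $\rho$, then
\[
\phi\psi-\tr(\rho S)\le\frac14\sum_i\lambda_i(1-\lambda_i)^2 .
\]
\end{lemma}

\begin{proof}
Write $\langle M\rangle=\tr(\rho M)$, $X=\Phi\otimes I$ and $Y=I\otimes\Psi$. Then $XY=YX=S$, $\langle X\rangle=\phi$ and $\langle Y\rangle=\psi$. Since $\langle(X+Y)^2\rangle\ge(\phi+\psi)^2\ge4\phi\psi$, we have
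\[
4\langle S\rangle=\langle(X+Y)^2\rangle-\langle(X-Y)^2\rangle\ge4\phi\psi-\langle(X-Y)^2\rangle .
\]
Let $v_j=\vc(V_j)$ be orthonormal eigenvectors of $\rho$. Taking partial traces in $\rho=\sum_j\lambda_jv_jv_j^\top$ gives $\Phi=\sum_j\lambda_jV_j^\top V_j$ and $\Psi=\sum_j\lambda_jV_jV_j^\top$. Therefore
\[
X-Y=\sum_j\lambda_jH_j,\qquad H_j=V_j^\top V_j\otimes I-I\otimes V_jV_j^\top .
\]
Each $H_j$ is a difference of two matrices between $0$ and $I$, so $\|H_j\|_2\le1$. In addition,
\[
H_jv_j=\vc(V_jV_j^\top V_j)-\vc(V_jV_j^\top V_j)=0 .
\]
It follows that $\|(X-Y)v_i\|\le\sum_{j\ne i}\lambda_j=1-\lambda_i$. Hence $\langle(X-Y)^2\rangle\le\sum_i\lambda_i(1-\lambda_i)^2$, as required.
\end{proof}

We can now combine the two estimates.

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{The Frobenius bound.} Applying Lemma \ref{lem3} to the eigenvectors of $\rho$ gives $\tr(\rho S)\ge r^{-2}\sum_i\lambda_i^5$. By (\ref{expand}) and Lemma \ref{lem4},
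\[
\|D\|_F^2\le\sum_i\lambda_i\Bigl(\lambda_i-\frac{\lambda_i^4}{r^2}+\frac{(1-\lambda_i)^2}{4}\Bigr)
=\sum_i\lambda_i\Bigl(\frac{(1+\lambda_i)^2}{4}-\frac{\lambda_i^4}{r^2}\Bigr).
\]
Let $\lambda$ be the largest eigenvalue. If $\lambda\le1/2$, the right side is at most $9/16$, which is less than $3/4\le1-r^{-2}$. Suppose $\lambda>1/2$. The other eigenvalues sum to $1-\lambda$, so
\[
\|D\|_F^2\le\frac{\lambda(1+\lambda)^2+(1-\lambda)(2-\lambda)^2}{4}-\frac{\lambda^5}{r^2}
=1-\frac1{r^2}-\frac74\lambda(1-\lambda)+\frac{1-\lambda^5}{r^2}.
\]
Now $1-\lambda^5\le(1-\lambda)(1+4\lambda)\le6\lambda(1-\lambda)$ and $r^2\ge4$. Thus
\begin{equation}\label{final}
\|D\|_F^2\le1-\frac1{r^2}-\frac{\lambda(1-\lambda)}4 .
\end{equation}

\emph{Equality.} By (\ref{final}), equality requires $\lambda=1$. Then all gradients are multiples of one matrix $V$ with $\|V\|_F=1$. If $\sigma_k$ are its singular values, then $\tr(\rho S)=\sum_k\sigma_k^6$ and $\phi=\psi=\sum_k\sigma_k^4$. By the Cauchy--Schwarz inequality and Lemma \ref{lem3},
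\[
\|D\|_F^2=1-2\sum_k\sigma_k^6+\Bigl(\sum_k\sigma_k^4\Bigr)^2\le1-\sum_k\sigma_k^6\le1-\frac1{r^2}.
\]
Equality in the first step forces the nonzero $\sigma_k$ to be equal. If there are $\ell$ of them, then $D=\vc(V)\vc(V)^\top-\ell^{-2}\Pi$, where $\Pi$ is an orthogonal projection of rank $\ell^2$ whose range contains $\vc(V)$. In that case $\|D\|_F^2=\|D\|_2=1-\ell^{-2}$. So equality holds exactly when $\ell=r$.

\emph{The spectral bound.} Let $v$ be a unit vector and put $b=v^\top\rho v\in[0,1]$. By Lemma \ref{lem3},
\[
v^\top Dv\le b-b^4/r^2\le1-r^{-2},
\]
because the middle expression increases on $[0,1]$ when $r\ge2$.

It remains to show that $D$ has no eigenvalue below $-3/4$. Suppose that $v$ is a unit eigenvector for such an eigenvalue. Then $v^\top Sv>3/4$. The matrix $S$ has an orthonormal eigenbasis of product vectors, with nonnegative eigenvalues summing to one. Hence some $e=x\otimes y$, with $\|x\|=\|y\|=1$, satisfies $c:=(v^\top e)^2>3/4$. Splitting $e$ along $v$ and $v^\perp$ and using $D\preceq I$, we get
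\[
e^\top De\le-\tfrac34c+(1-c)<-\tfrac5{16}.
\]
On the other hand, $P=xx^\top\otimes I$ and $Q=I\otimes yy^\top$ are commuting projections, and
\[
e^\top De=\tr(\rho PQ)-\tr(\rho P)\tr(\rho Q).
\]
This is the covariance of two random variables with values in $\{0,1\}$, so it is at least $-1/4$. The contradiction finishes the proof.
\end{proof}

When $m,n\ge2$, the choice $r=\min\{m,n\}$ is always allowed. Theorem \ref{thm3} therefore also gives the exact worst-case error of the partial trace estimator over all positive semidefinite matrices of a given size and trace.

\subsection{Analysis of minimax optimality}

One might hope to lower these bounds by choosing the two factors differently. The next theorem rules this out in the Frobenius norm, even for a method that computes the nearest Kronecker product exactly.

\begin{theorem}\label{thm4}
Let $m,n\ge2$, and let $r$ be an integer with $1\le r\le\min\{m,n\}$. Let $\mathcal F_r$ be the set of unit-trace blocks generated by batches of any size whose gradients have rank at most $r$. Then
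\[
\max_{F\in\mathcal F_r}\ \min_{X\in\R^{m\times m},\,Y\in\R^{n\times n}}\|F-X\otimes Y\|_F
=\max_{F\in\mathcal F_r}\|F-\FT\|_F .
\]
The common value is $1/2$ for $r=1$ and $\sqrt{1-r^{-2}}$ for $r\ge2$.
\end{theorem}

\begin{proof}
The left side is at most the right side, which is at most the stated value by Theorems \ref{thm2} and \ref{thm3}. For the reverse inequality with $r=1$, the gradients $E_{11}$ and $E_{22}$ give
\[
F=\tfrac12E_{11}\otimes E_{11}+\tfrac12E_{22}\otimes E_{22}.
\]
By (\ref{vlp}), its distance from the set of Kronecker products is $1/2$. For $r\ge2$, the single gradient $r^{-1/2}\sum_{k\le r}E_{kk}$ gives $F=r^{-1}\sum_{k,l\le r}E_{kl}\otimes E_{kl}$. By (\ref{vlp}), the squared distance is $(r^2-1)/r^2$.
\end{proof}

\section{Comparison with KFAC}\label{sec5}

We return to fully-connected layers and compare the two methods on the same batch. Write $\varepsilon_T=\|F-\FT\|_F$ and $\varepsilon_K=\|F-\FK\|_F$. Both vanish when $N=1$.

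\begin{theorem}\label{thm5}
The errors of TKFAC and KFAC are related as follows.
\begin{enumerate}
\item[(i)] If $N=2$, then $\varepsilon_T\le\varepsilon_K$. For every $N\ge3$, some batch has $\varepsilon_T>\varepsilon_K$.
\item[(ii)] Every batch satisfies $\varepsilon_T\le N\varepsilon_K$. For $N\ge4$, no factor smaller than $\lfloor N/2\rfloor$ is valid for all layer sizes.
\item[(iii)] For every $N\ge2$, there are batches with $\tr(F)=1$, $\varepsilon_T=0$ and $\varepsilon_K$ arbitrarily large.
\end{enumerate}
\end{theorem}

\begin{proof}
First, let $N=2$. Write $\Lambda^{(i)}=x_iP_i$ and $\Gamma^{(i)}=y_iQ_i$ with rank-one projections $P_i$ and $Q_i$, so that $w_i=x_iy_i$. Then
\begin{align*}
F-\FT&=\frac{w_1w_2}{2(w_1+w_2)}(P_1-P_2)\otimes(Q_1-Q_2),\\
F-\FK&=\frac14(x_1P_1-x_2P_2)\otimes(y_1Q_1-y_2Q_2).
\end{align*}
We have $\|x_1P_1-x_2P_2\|_F^2=(x_1-x_2)^2+x_1x_2\|P_1-P_2\|_F^2$, and likewise for the second factor. Since $2\sqrt{w_1w_2}\le w_1+w_2$, it follows that
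\[
\varepsilon_K\ge\tfrac14\sqrt{w_1w_2}\,\|P_1-P_2\|_F\|Q_1-Q_2\|_F\ge\varepsilon_T .
\]

Second, let $N=3$ and $t=\sqrt{3/2}$. Take $a=g=e_1$ twice and $a=g=\sqrt t\,e_2$ once. By (\ref{two}), $\varepsilon_T=4/7$. Also $F-\FK=\frac29(E_{11}-tE_{22})\otimes(E_{11}-tE_{22})$, so $\varepsilon_K=5/9<4/7$.

Third, let $N\ge4$, $k=\lfloor N/2\rfloor-1$ and $\eta>0$. In $\R^{k+1}$ with basis $e_0,\dots,e_k$, take the following pairs $(a,g)$:
\begin{gather*}
(\sqrt{N\eta}\,e_j,\,e_0)\ \text{ and }\ (e_0,\,\sqrt{N\eta}\,e_j)\quad\text{for } j=1,\dots,k,\\
(\sqrt{k+1}\,e_0,\,e_0)\ \text{ and }\ (e_0,\,\sqrt{k+1}\,e_0).
\end{gather*}
Add the pair $(e_0,e_0)$ if $N$ is odd. With $P=e_0e_0^\top$ and $R=I-P$, we get
\[
F=P\otimes P+\eta(R\otimes P+P\otimes R),\qquad \E[\Lambda]=\E[\Gamma]=P+\eta R .
\]
Moreover, $\delta=1+2k\eta$ and $\delta\Phi=\delta\Psi=(1+k\eta)P+\eta R$. Therefore
\[
F-\FK=-\eta^2R\otimes R,\qquad F-\FT=-\frac{\eta^2}{\delta}(kP-R)\otimes(kP-R).
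\]
Thus $\varepsilon_T/\varepsilon_K=(k+1)/(1+2k\eta)$, which tends to $\lfloor N/2\rfloor\ge2$ as $\eta\to0$. This proves (i) and the lower bound in (ii).

Fourth, we prove the upper bound in (ii). Restricting to the spans of the $a^{(i)}$ and of the $g^{(i)}$, we may assume $m,n\le N$. For a positive semidefinite $\ell\times\ell$ matrix $M$ of unit trace, define $\mathcal L_M(X)=X-\tr(X)M$. This map annihilates $M$. If $X$ is orthogonal to $M$, Bessel's inequality for $I_\ell$ gives
\[
\|\mathcal L_M(X)\|_F^2=\tr(M)^2\|X\|_F^2+\tr(X)^2\|M\|_F^2\le\ell\,\|M\|_F^2\|X\|_F^2\le\ell\,\|X\|_F^2 .
\]
Hence $\mathcal L_M$ has norm at most $\sqrt\ell$. Let $B=\E[\Gamma]/\tr(\E[\Gamma])$. Then
\[
(\mathcal L_\Phi\otimes\mathcal L_B)(F-\FK)=(\mathcal L_\Phi\otimes\mathrm{id})(F-\delta\,\Phi\otimes B)=F-\FT ,
\]
so $\varepsilon_T\le\sqrt{mn}\,\varepsilon_K\le N\varepsilon_K$.

Finally, take one pair $(te_1,e_1/t)$ and $N-1$ pairs $(e_1,e_1)$. Then $F=\FT=E_{11}\otimes E_{11}$, while
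\[
\FK=N^{-2}(t^2+N-1)(t^{-2}+N-1)F .
\]
Letting $t\to\infty$ proves (iii).
\end{proof}

\section{Conclusion and future work}\label{sec6}

We found the optimal constant in the error bound of \citet{tkfac} for every batch size, and the exact worst-case error of TKFAC for every gradient rank. Relative to the trace, its worst Frobenius error equals that of the nearest Kronecker product, whereas KFAC has no finite bound. On an individual batch with at least three samples, either method can be the more accurate one.

Some questions remain. The bounds of Theorem \ref{thm3} are attained at integer $r$, and we have not determined the best bounds for non-integer effective rank. Theorem \ref{thm5} leaves a gap of a factor of about two. Also, the minimax error approaches $\tr(F)$ as the rank grows, so much stronger guarantees for convolutional layers will require either assumptions on the data or more than one Kronecker product. All of our results concern the undamped block, and their consequences for the damped natural gradient step are still to be worked out.

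\end{document}
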